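# Memory Determines the Strong Order of Langevin Integrators That Read the Noise Sequentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Runge–Kutta methods simulate the overdamped Langevin diffusion in $\mathbb R^d$ with strong order $3/2$ while storing only a few vectors. We prove that a higher order, valid in all dimensions, requires quadratic memory, and we find the best order for every polynomial memory budget. The results concern pathwise error at time one, for sufficiently smooth potentials with dimension-free derivative bounds. They cover all finite-memory algorithms that read the Brownian path sequentially, with no restriction on computation or on the functionals of the path that are formed. With one pass, $N$ oracle calls and $O(d^a\log(dN))$ bits of memory, $a\ge1$, the optimal order is exactly $1+\lfloor a\rfloor/2$. With several passes, the same holds for the product of memory and passes. For subquadratic memory, logarithmic-precision gradients and $N\ge d^2$, we also determine the minimax error up to logarithms. It is $dN^{-3/2}$, and the two-gradient scheme of Yang and Wang (2026) attains it when the potential has bounded derivatives of orders two to five.

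## 1. Introduction

Many algorithms for sampling from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ are discretizations of the Langevin equation

$$
\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0=0, \tag{1}
$$

where $W$ is a Brownian motion in $\mathbb R^d$. The Euler scheme has strong order one. Li et al. (2019) analyzed a Runge–Kutta sampler of order $3/2$ with three gradients per step. Yang and Wang (2026) obtained this order with two gradients. They proved a finite-time strong error $O(d^{3/2}h^{3/2})$ at stepsize $h$, and deduced a sampling guarantee under a log-Sobolev inequality.

These schemes are attractive because they keep only a few vectors. Itô–Taylor schemes reach any order for smooth potentials (Kloeden and Platen, 1992), but they handle large arrays of iterated integrals. This suggests a first question.

**(Q1).** *Can a method that is as light as a Runge–Kutta scheme have strong order above $3/2$?*

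The known lower bounds do not answer it. Some allow only finitely many values or linear functionals of $W$ (Clark and Cameron, 1980; Hofmann et al., 2002; Ellinger et al., 2025). Some fix the form of the scheme (Rümelin, 1982). The bound of Cao et al. (2021) for underdamped dynamics relies on limited smoothness of $U$. A general method could scan the noise on a very fine grid, maintain a nonlinear sketch of it, and adapt that sketch to what it has learned about $U$. We therefore ask a broader question.

**(Q2).** *How much memory does each strong order require?*

We answer both questions for algorithms with sequential access to the noise. The mechanism is simple to describe. The first term that an order $3/2$ scheme misses pairs $\nabla^3U$ with the matrix $\int W_t\otimes W_t\,\mathrm dt$. The oracle holds the first object and the noise holds the second. They can be combined only through memory, and we show that neither can be usefully compressed. The same obstruction recurs at each tensor degree.

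Our proof borrows crossing sequences from Hennie (1965). It also borrows from the Gap-Hamming problem the principle that an inner product stays spread out on every large product set (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). Three further difficulties arise here. The solution is nonlinear in $U$. The iterated integrals are not Gaussian. Finally, a long run may reveal all of the relevant information about $U$, so the argument must use the fact that this information is forgotten. Memory–query tradeoffs are known in convex optimization (Marsden et al., 2022; Menart et al., 2026). We know of no earlier one for the simulation of diffusions.

**Contributions.** In the model of Section 2.2, and for potentials with enough bounded derivatives, we prove the following.

- If memory times passes is $O(d^a\log(dN))$ with $a\ge1$, the best strong order valid in all dimensions is $1+\lfloor a\rfloor/2$. The lower bound holds for strongly convex potentials and arbitrary oracles. The upper bound needs only gradients and no convexity.
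- Below quadratic memory, the minimax error with $N\ge d^2$ logarithmic-precision gradients is $dN^{-3/2}$ up to logarithms. The two-gradient scheme attains it. In this range, and with one more derivative, this improves the bound of Yang and Wang by a factor $\sqrt d$.

All results concern pathwise error. They do not restrict algorithms that approximate only the law of the process, which can be much cheaper (Chen et al., 2026a,b).

Section 2 gives the model and the theorems. Section 3 explains the steps of the analysis, and Section 4 concludes. Complete proofs are in the appendices.

## 2. Main Results

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm, or the length of a binary string. We use $\|\cdot\|$ for the operator norm of a multilinear map and $\|Y\|_u=(\mathbb E|Y|^u)^{1/u}$. For a matrix $T$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, let

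$$
\tau_s(T)=\sum_{i>s}\sigma_i(T)^2 .
$$

Throughout, $d,N\ge2$. Positive constants $c,C$ may change from line to line. They depend only on the integers $k$ and $q$ introduced below.

### 2.2. Integrators with Bounded Memory

**Definition 2.1.** Let $N,M,p,B$ be positive integers with $B\le M$. An *$(N,M,p,B)$-integrator* fixes a power of two $K\ge N$. Cell $i\in[K]$ of a read-only tape holds the whole path

$$
\big(W_t-W_{(i-1)/K}\big)_{(i-1)/K\le t\le i/K}.
$$

The integrator has a state in $\{0,1\}^M$ and a head, and it starts at cell $1$ in a fixed state. As an arbitrary measurable function of the state, the head position and the current cell, it takes one of three actions.

1. *Move.* It chooses a new state and shifts the head by at most one cell.
2. *Call.* It sends a $B$-bit question and receives a $B$-bit answer, which is a prescribed measurable function of the question and of $U$. It then chooses a new state, using the answer as well.
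3. *Halt.* It chooses a final state. The output $\widehat X\in\mathbb R^d$ is a function of that state.

Every run halts, makes at most $N$ calls, and crosses each cell boundary at most $p$ times. A randomized integrator is a random choice of such a machine, independent of $W$.

Thus $p=1$ describes time stepping in which noise is used and then discarded, and larger $p$ permits rereading. The tape can be arbitrarily fine. The condition $K\ge N$ prevents a single long cell from serving as free memory.

A *gradient query of precision $b$* is a call with $B=db$. Its question is a point with $b$-bit fixed-point coordinates, and its answer is the gradient there, rounded to the same format.

The basic example is the scheme RKLMC-2G of Yang and Wang, whose coefficients agree with those of the additive-noise method SRA1 of Rößler (2010). With $f=-\nabla U$ and $Y_0=0$, it reads

$$
\begin{aligned}
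Y_{i+1}&=Y_i+\tfrac h3f(Y_i)+\tfrac{2h}3f(Y_i+u_i)+\sqrt2\,\big(W_{(i+1)h}-W_{ih}\big),\\
u_i&=\tfrac{3h}4f(Y_i)+\tfrac{3\sqrt2}{2h}\int_{ih}^{(i+1)h}(W_t-W_{ih})\,\mathrm dt .
\end{aligned}\tag{2}
$$

### 2.3. Main Results

**Assumption 2.2 (Smoothness).** For an integer $q\ge2$, we have $U\in C^q(\mathbb R^d)$, $|\nabla U(0)|\le\sqrt d$, and $\sup_x\|\nabla^jU(x)\|\le2$ for $2\le j\le q$.

Let $\mathcal U_q$ be this class, and let $\mathcal U_q^+$ be its subclass with $\nabla^2U\succeq\frac12I_d$. For $q\ge4$, members of $\mathcal U_q^+$ satisfy all the assumptions of Yang and Wang with dimension-free constants. The error of an integrator on a class $\mathcal U$ is

$$
\operatorname{err}(\mathcal U)=\sup_{U\in\mathcal U}\|X_1-\widehat X\|_2 .
$$

Say that order $\gamma$ is *attainable with storage exponent $a$* if there are a constant $C_0$ and integrators, one for each pair $(d,N)$, such that $pM\le C_0d^a\log(dN)$ and $\sup_NN^\gamma\operatorname{err}(\mathcal U_q)<\infty$ for every $d$.

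**Theorem 2.3 (Optimal strong order).** *Let $a\ge1$ and $q\ge\lfloor a\rfloor+4$. Order $\gamma$ is attainable with storage exponent $a$ if and only if*

$$
\gamma\le1+\tfrac12\lfloor a\rfloor .
$$

*The optimal order is attained with one pass and gradient queries. The statement remains true with $\mathcal U_q^+$ in place of $\mathcal U_q$.*

This follows from two non-asymptotic bounds.

**Theorem 2.4 (Lower bound at every degree).** *Let $k,q\ge2$ and $d\ge2k$. Every $(N,M,p,B)$-integrator satisfies, with $\vartheta=1+pM/d^k$,*

$$
\operatorname{err}(\mathcal U_q^+)\ge d^{-C}\exp\!\big(-C\vartheta-C\sqrt{\vartheta\log N}\big)\,N^{-(k+1)/2}.
$$

**Proposition 2.5 (Upper bound at every degree).** *Let $k,p\ge1$ and $q\ge k+4$. There is an integrator with at most $N$ gradient queries of precision at most $C\log(dN)$, at most $p$ crossings of each boundary, and $M\le C(d+d^k/p)\log(dN)$, such that*

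$$
\operatorname{err}(\mathcal U_q)\le d^CN^{-(k+2)/2}.
$$

Proposition 2.5 is an implementation of the classical Itô–Taylor scheme. It shows that passes can be traded for memory down to linear storage, so the product $pM$ is the right resource.

Below quadratic memory we also identify the dependence on the dimension.

**Theorem 2.6 (Optimality of the two-gradient scheme).**

*(i) Let $q\ge2$ and $B=db$ for an integer $b\ge1$. If $pM\le cd^2/\log(Nb)$ and $Nb\ge pM$, then every $(N,M,p,B)$-integrator satisfies*

$$
\operatorname{err}(\mathcal U_q^+)\ge\frac{c\,d}{(Nb)^{3/2}\log^4(Nb)} .
$$

*(ii) Let $q\ge5$. Scheme (2) can be run in one pass, with at most $N$ gradient queries of precision at most $C\log(dN)$ and with $M\le Cd\log(dN)$, so that*

$$
\operatorname{err}(\mathcal U_q)\le C\big(dN^{-3/2}+d^2N^{-2}\big).
$$

For $N\ge d^2$, the condition $Nb\ge pM$ follows from the memory bound, and the first term in (ii) dominates. Part (i) also covers Hessian–vector products and any other call that exchanges $O(d)$ numbers.

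**Table 1.** Strong error with $N$ gradient queries. Logarithmic factors are omitted.

| Result | Memory × passes | Conditions | Error |
|---|---|---|---|
| Yang and Wang (2026), scheme (2) | $d$ | $q\ge4$, dissipativity | $\lesssim d^{3/2}N^{-3/2}$ |
| Theorem 2.6(ii), scheme (2) | $d$ | $q\ge5$, $N\ge d^2$ | $\lesssim dN^{-3/2}$ |
| Theorem 2.6(i), all integrators | $\ll d^2$ | $N\ge d^2$ | $\gtrsim dN^{-3/2}$ |
| Theorem 2.4, all integrators | $\ll d^k$ | $k\ge2$, $d\ge2k$ | $\ge d^{-C}N^{-(k+1)/2-o(1)}$ |
| Proposition 2.5 | $d^k$ | $q\ge k+4$ | $\le d^CN^{-(k+2)/2}$ |

## 3. Overview of the Error Analysis

The lower bounds are proved in four parts.

**Part 1: Hard Potentials and Linearization.** Define

$$
\Phi(x)=\bigotimes_{l=1}^d(\cos x_l,\sin x_l)\in\mathbb R^{2^d},\qquad G(x)=g^{\mathsf T}\Phi(x).
$$

We have $\Phi(x+z)=O(x)\Phi(z)$, where $O(x)$ is a tensor product of rotations. Similarly, $\partial_l\Phi=O_l\Phi$ for a fixed orthogonal matrix $O_l$. Let $\Lambda=C\sqrt{d\log d}$ with $C$ large, and let $g$ be a standard Gaussian vector, independent of $W$, conditioned on

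$$
|G(z)|\le\Lambda e^{|\operatorname{Im}z|^2}\qquad\text{for all }z\in\mathbb C^d. \tag{3}
$$

Set $\epsilon_0=(2e^4q^q)^{-1}$ and

$$
U_\epsilon(x)=\frac{|x|^2}2+\frac{\epsilon}{\Lambda}G(x),\qquad
Z_t=\sqrt2\int_0^te^{u-t}\mathrm dW_u,\qquad
F=\int_0^1e^t\,\nabla G(Z_t)\,\mathrm dt .
$$

The vector $F$ is linear in $g$. An accurate integrator yields an accurate estimate of it.

**Proposition 3.1.** *The event (3) has Gaussian probability at least $1/2$, and $U_\epsilon\in\mathcal U_q^+$ for $|\epsilon|\le\epsilon_0$. Let $r\ge1$ be an integer and $0<\delta\le1/2$. Run an integrator on the same tape for the $2r$ values $\epsilon_i=i\delta\epsilon_0/r$, $0<|i|\le r$. Then a fixed linear combination $\widehat F$ of the outputs satisfies*

$$
\operatorname{err}(\mathcal U_q^+)\ge\frac{c\,\delta}{r^2\sqrt{d\log d}}\,\|F-\widehat F\|_2-2\delta^{2r+1}. \tag{4}
$$

We bound $\|F-\widehat F\|_2$ from below for each fixed machine. Averaging then covers randomized integrators.

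**Part 2: Decomposition along the Tape.** Let $J\le N$ be a power of two. Divide $[0,1]$ into $J$ equal *windows*, each of which is a union of cells. The *record* $\Pi_j$ of window $j$ lists in order, for each of the $2r$ runs:

- the side and the state at each entry into or exit from the window;
- the question and the answer of each call made inside it;
- the final state, if the run halts there.

We encode records as binary strings. Put

$$
\zeta=(Z_{j/J})_{j\in[J]},\qquad R_j=\int_{(j-1)/J}^{j/J}e^t\,\Phi(Z_t)\,\mathrm dt .
$$

**Proposition 3.2.** *We have $\sum_j|\Pi_j|\le Cr(JpM+NB)$. Given $(g,\zeta,\Pi_1,\dots,\Pi_J)$, the mean $\mu_j$ and the covariance $\Sigma_j$ of $R_j$ are functions of $(\zeta,\Pi_j)$ alone. Moreover,*

$$
\|F-\widehat F\|_2^2\ge\sum_{l=1}^d\sum_{j=1}^J\mathcal V_{jl},\qquad
\mathcal V_{jl}:=\mathbb E\big|\Sigma_j^{1/2}O_l^{\mathsf T}g\big|^2 . \tag{5}
$$

This is where forgetting enters. The records together may say a great deal about $g$, but $\Sigma_j$ depends on only one of them.

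**Part 3: Uncertainty Left in One Window.** A short record cannot confine $R_j$ near a subspace of small dimension. Nor can it make $g$ nearly orthogonal to the many directions in which $R_j$ still fluctuates. The next proposition combines these two facts.

**Proposition 3.3.** *Suppose that $\mathbb E|\Pi_j|\le S$. For every $l\in[d]$ the following hold.*

*(a) If $k\ge2$ and $d\ge2k$, then $\mathcal V_{jl}\ge d^{-C}\,2^{-CS/d^k}J^{-(k+2)}$.*

*(b) If $d\le S\le d^2/200$ and $J\ge d/2$, then $\mathcal V_{jl}\ge c\,d^5S^{-3}J^{-4}$.*

**Part 4: Choice of the Windows.** We choose $J\ge NB/(2pM)$. By Proposition 3.2, at least half of the windows then satisfy

$$
\mathbb E|\Pi_j|\le S:=C_1\,r\,pM \tag{6}
$$

for an absolute constant $C_1\ge1$. Summing Proposition 3.3 over these windows and inserting the result into (4) gives the lower bounds; see Appendix D. The upper bounds are proved in Appendix E.

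## 4. Conclusion and Future Work

For Langevin integrators with sequential access to the noise, each half unit of strong order beyond $3/2$ costs a factor $d$ in memory or in passes. At subquadratic storage and $N\ge d^2$, two gradients per step already give the optimal error up to logarithms.

We leave open the removal of the logarithms in Theorem 2.6, the corresponding hierarchy for underdamped dynamics, and lower bounds for algorithms with random access to the Brownian path.

## References

- Cao, Y., Lu, J., and Wang, L. (2021). Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.* 19.
- Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
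- Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026b). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- Clark, J. M. C. and Cameron, R. J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*. Springer.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I.
- Ellinger, S., Müller-Gronbach, T., and Yaroslavtseva, L. (2025). Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of Hölder or Sobolev regularity using a Weierstraß scale. arXiv:2504.20728.
- Hennie, F. C. (1965). One-tape, off-line Turing machine computations. *Information and Control* 8.
- Hofmann, N., Müller-Gronbach, T., and Ritter, K. (2002). Linear vs standard information for scalar stochastic differential equations. *J. Complexity* 18.
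- Kloeden, P. E. and Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.
- Li, X., Wu, D., Mackey, L., and Erdogdu, M. A. (2019). Stochastic Runge–Kutta accelerates Langevin Monte Carlo and beyond. *NeurIPS*.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Menart, M., Nikolov, A., and Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
- Milstein, G. N. and Tretyakov, M. V. (2004). *Stochastic Numerics for Mathematical Physics*. Springer.
- Rößler, A. (2010). Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM J. Numer. Anal.* 48.
- Rümelin, W. (1982). Numerical treatment of stochastic differential equations. *SIAM J. Numer. Anal.* 19.
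- Sherstov, A. A. (2012). The communication complexity of gap Hamming distance. *Theory of Computing* 8.
- Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
- Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*
- Yang, B. and Wang, X. (2026). Accelerating Langevin Monte Carlo via efficient stochastic Runge–Kutta methods beyond log-concavity. arXiv:2605.07939.

## A. Proof of Proposition 3.1

**The potentials.** We use the standard net bound for Gaussian tensors (Tomioka and Suzuki, 2014). Let $\Gamma$ be the supremum of $|g^{\mathsf T}(v_1\otimes\cdots\otimes v_d)|$ over unit vectors $v_l\in\mathbb C^2$. The unit sphere of $\mathbb C^2$ has a $1/(2d)$-net with at most $(1+4d)^4$ points. By multilinearity, $\Gamma$ is at most twice the maximum over the product net. For an unconditioned Gaussian $g$, this gives

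$$
\mathbb P(\Gamma>2t)\le4(1+4d)^{4d}e^{-t^2/4}.
$$

Hence $\Gamma\le\Lambda$ with probability at least $1/2$. This event implies (3), because

$$
|\Phi(z)|^2=\prod_l\cosh(2\operatorname{Im}z_l)\le e^{2|\operatorname{Im}z|^2}.
$$

Apply Cauchy's estimate in $j$ unit directions, with radius $1/j$ in each. For $j\ge1$ and $|\operatorname{Im}z|\le1$,

$$
\|D^j\Phi(z)\|\le e^4j^j,\qquad\|D^jG(z)\|\le e^4j^j\Lambda. \tag{7}
$$

For $|\epsilon|\le\epsilon_0$, the derivatives of $\epsilon G/\Lambda$ of orders $1,\dots,q$ are therefore bounded by $1/2$ on this set. In particular, $U_\epsilon\in\mathcal U_q^+$ for real $\epsilon$.

**Dependence on $\epsilon$.** The solution of (1) for $U_\epsilon$ is $Z+Q^\epsilon$, where

$$
Q_t^\epsilon=-\frac\epsilon\Lambda\int_0^te^{u-t}\,\nabla G(Z_u+Q_u^\epsilon)\,\mathrm du .
$$

For complex $|\epsilon|\le\epsilon_0$, the right side is a $1/2$-contraction of the unit ball of $C([0,1];\mathbb C^d)$, by (7). The Picard iterates are holomorphic in $\epsilon$ and converge uniformly. Thus $\epsilon\mapsto Q_1^\epsilon$ is holomorphic and bounded by $1$, with derivative $-F/(e\Lambda)$ at zero. For $|\epsilon|\le\delta\epsilon_0$, it differs from its Taylor polynomial of degree $2r$ by at most $2\delta^{2r+1}$.

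**Extrapolation.** By Lagrange interpolation, every polynomial $P$ of degree at most $2r$ satisfies

$$
P'(0)=\sum_{0<|i|\le r}w_iP(\epsilon_i),\qquad w_i=\frac{(-1)^{i+1}(r!)^2}{(r-i)!\,(r+i)!\,\epsilon_i}.
$$

Since $|w_i|\le1/|\epsilon_i|$, we have $\sum_i|w_i|\le2r^2/(\delta\epsilon_0)$. Let $\widehat X^{(i)}$ be the output for $U_{\epsilon_i}$, and set $\widehat F=-e\Lambda\sum_iw_i\widehat X^{(i)}$. The triangle inequality gives

$$
\|F-\widehat F\|_2\le\frac{2e\Lambda r^2}{\delta\epsilon_0}\big(\operatorname{err}(\mathcal U_q^+)+2\delta^{2r+1}\big),
$$

which is (4). $\square$

## B. Proof of Proposition 3.2

In one run, a window sees at most $2p$ crossings and one halt. Each takes $O(M)$ bits to record, and each call takes $O(B)$ bits. This proves the length bound.

Let $\beta_j$ be the content of the cells in window $j$. For a possible record $\pi_j$, let $E_j(\pi_j)$ be the set of contents with the following property: when the machine is started at the recorded entries (and, for $j=1$, at its initial configuration) and is given the recorded answers, it asks the recorded questions and exits or halts as recorded. This set depends neither on $g$ nor on the other records.

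Fix $g$, and suppose that $(\pi_1,\dots,\pi_J)$ occurs for some tape $\beta^0$. We claim that

$$
\{\beta:\Pi_j=\pi_j\text{ for all }j\}=\prod_{j=1}^JE_j(\pi_j). \tag{8}
$$

The left side is contained in the right side by definition. Conversely, take $\beta$ in the product. By induction over the recorded events, each run on $\beta$ has the same crossings, questions and answers as the run on $\beta^0$. The answers agree because the questions and the potential agree. This proves (8).

Knowing $\zeta$ is equivalent to knowing the integrals $\int e^t\mathrm dW_t$ over all windows, and each such integral is a function of one $\beta_j$. Given $(g,\zeta)$, the $\beta_j$ are therefore independent, with laws that do not involve $g$. By (8), they remain independent after conditioning on all records. The law of $\beta_j$ is then its previous law conditioned on $E_j(\Pi_j)$.

Now $R_j$ is a function of $(\zeta,\beta_j)$, so $\mu_j$ and $\Sigma_j$ depend only on $(\zeta,\Pi_j)$. Since $F_l=\sum_jg^{\mathsf T}O_lR_j$, the conditional variance of $F_l$ equals $\sum_j|\Sigma_j^{1/2}O_l^{\mathsf T}g|^2$. The estimate $\widehat F$ is a function of the records, and (5) follows. $\square$

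## C. Proof of Proposition 3.3

### C.1. A Small-Ball Estimate with Side Information

**Lemma C.1.** *Let $\xi$ be independent of a $\sigma$-field $\mathcal Y$, with density at most twice the standard Gaussian density. Let $\Pi$ be any random binary string with $\mathbb E|\Pi|\le S$. Let the matrix $T$ and the vector $v$ be measurable with respect to $(\mathcal Y,\Pi)$. For an integer $s\ge1$ and $\theta=2^{-40(1+S/s)}$,*

$$
\mathbb P\big(|T\xi-v|^2<\theta\,\tau_s(T)\big)\le\tfrac1{10}.
$$

*Proof.* First let $T,v$ be deterministic, with $\tau:=\tau_s(T)>0$. Split the indices of the singular values into their $s$ residue classes modulo $s$. In each class, the sum of $\sigma_i^2$ is at least $\sum_{u\ge1}\sigma_{us}^2\ge\tau/s$. For $\lambda>0$, the Gaussian integral therefore gives

$$
\mathbb Ee^{-\lambda|T\xi-v|^2/2}\le2\prod_i(1+\lambda\sigma_i^2)^{-1/2}\le2(1+\lambda\tau/s)^{-s/2}.
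$$

With $\lambda=s/(\theta\tau)$, Markov's inequality yields $\mathbb P(|T\xi-v|^2<\theta\tau)\le2(e\theta)^{s/2}$.

In general, $|\Pi|\le20S$ except with probability $1/20$. There are at most $2^{20S+1}$ such strings. Condition on $\mathcal Y$ and take a union bound over them. The total probability is at most $1/20+2^{20S+2}(e\theta)^{s/2}\le1/10$. $\square$

### C.2. A Gaussian Component of the Window Integral

Fix $k\ge2$ and a window with left endpoint $t_0$. Put $n=\lfloor d/k\rfloor$, and choose $k$ disjoint groups of $n$ coordinates. Write $z^{(1)},\dots,z^{(k)}$ for the corresponding parts of $z\in\mathbb R^d$.

Let $\Psi(z)\in\mathbb R^{n^k}$ consist of those coordinates of $\Phi(z)$ that have exactly one sine factor in each group and cosines elsewhere. Then

$$
\Psi(z)=z^{(1)}\otimes\cdots\otimes z^{(k)}+\rho(z),\qquad\|D^2\rho(z)\|\le C|z|^{k-1}. \tag{9}
$$

Indeed, the derivatives of $\rho$ up to order $k$ vanish at zero, and $D^{k+1}\rho=D^{k+1}\Psi$ is bounded by (7).

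Set $z_t=Z_t-Z_{t_0}$ and

$$
\widetilde R=\int_{t_0}^{t_0+1/J}e^t\,\Psi(z_t)\,\mathrm dt .
$$

Then $\widetilde R=\mathcal PR_j$, where $\mathcal P$ is $O(Z_{t_0})^{\mathsf T}$ followed by a selection of coordinates. Thus $\|\mathcal P\|\le1$, and $\mathcal P$ is a function of $\zeta$.

**Lemma C.2.** *Let $m\ge1$ be an integer, $0<h\le c$ and $mh\le1/J$. There are a $\sigma$-field $\mathcal Y\supseteq\sigma(\zeta)$, a standard Gaussian vector $\xi\in\mathbb R^{mn}$ independent of $\mathcal Y$, and $\mathcal Y$-measurable $R^0$ and $V\in\mathbb R^{n^{k-1}\times m}$ such that*

$$
\widetilde R=R^0+(V\otimes I_n)\,\xi+\Xi,\qquad\mathbb E|\Xi|^2\le Cmd^2h^4(dmh)^{k-1}. \tag{10}
$$

*In each of the following cases, the stated bound holds with probability at least $9/10$.*

*(a) If $m=n^{k-1}$, then $\sigma_m(V)\ge c\,m^{-k}h^{1+k/2}$.*

*(b) If $k=2$, $n\ge100$ and $m\le n/4$, then $\sigma_m(V)\ge c\sqrt n\,h^2$.*

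*Proof.* **Construction.** Let $\psi(u)=\cos4\pi u-\cos2\pi u$. It vanishes at $0$ and $1$, and $\int_0^1\psi=0$. Shifting $u$ by $1/2$ shows that $2^k\int_0^1\psi^k$ counts the sequences in $\{\pm1,\pm2\}^k$ with sum zero. This number is positive for $k\ge2$.

For $i\in[m]$, put $t_i=t_0+ih$ and

$$
\chi_i(t)=\gamma_i\sqrt h\,e^{-t}\,\psi\Big(\frac{t-t_{i-1}}h\Big)\mathbf 1_{[t_{i-1},t_i]}(t).
$$

Choose $\gamma_i>0$ so that $\omega_i=(\chi_i'+\chi_i)/\sqrt2$ has norm one in $L^2[0,1]$. Then $c\le\gamma_i\le C$. Since $h$ is small,

$$
\int e^t\chi_i\,\mathrm dt=0,\qquad\kappa_i:=\int e^t\chi_i^k\,\mathrm dt\ge c\,h^{1+k/2}. \tag{11}
$$

The $\omega_i$ are orthonormal. Hence the vectors $\xi_i=\int\omega_i\,\mathrm dW\in\mathbb R^d$ are independent standard Gaussians, and they are independent of $\overline W_t=W_t-\sum_i\xi_i\int_0^t\omega_i$. Moreover,

$$
Z_t=\overline Z_t+\sum_i\chi_i(t)\,\xi_i,
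$$

where $\overline Z$ is a function of $\overline W$.

Let $\xi=(\xi_i^{(k)})_{i\in[m]}$. Let $\mathcal Y$ be generated by $\overline W$ and all the other coordinates of the $\xi_i$. The $\chi_i$ vanish at the endpoints of all windows, so $\zeta$ is $\mathcal Y$-measurable. Regarding $\xi_i^{(k)}$ as a vector in $\mathbb R^d$, we can write $z_t=y_t+\sum_i\chi_i(t)\xi_i^{(k)}$ with $y$ measurable for $\mathcal Y$.

The first term of (9) contributes to $\widetilde R$ a $\mathcal Y$-measurable vector plus $\sum_iv_i\otimes\xi_i^{(k)}$, where

$$
v_i=\int e^t\chi_i(t)\,z_t^{(1)}\otimes\cdots\otimes z_t^{(k-1)}\,\mathrm dt .
$$

We take these vectors as the columns of $V$.

**The remainder.** The second term of (9) contributes a $\mathcal Y$-measurable vector plus $\sum_i\rho_i$, where $\rho_i=\int_{t_{i-1}}^{t_i}e^t[\rho(z_t)-\rho(y_t)]\,\mathrm dt$. By the first identity in (11),

$$
\rho_i=\int e^t\chi_i(t)\int_0^1\Big[D\rho\big(y_t+\lambda\chi_i(t)\xi_i^{(k)}\big)-D\rho(y_{t_{i-1}})\Big]\xi_i^{(k)}\,\mathrm d\lambda\,\mathrm dt .
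$$

In every fixed $L^u$, both arguments of $D\rho$ have norm $O(\sqrt{dmh})$, and their difference has norm $O(\sqrt{dh})$. Also $|\chi_i|\le C\sqrt h$. Hölder's inequality and (9) give

$$
\|\rho_i\|_2\le Cdh^2(dmh)^{(k-1)/2}.
$$

The $\rho_i$ are independent given $\mathcal Y$. Put their conditional means into $R^0$, and let $\Xi=\sum_i(\rho_i-\mathbb E[\rho_i\mid\mathcal Y])$. This proves (10).

**Case (a).** Here $V$ is square. Condition on $\overline W$ and on $\xi_{i'}$ for all $i'\ne i$, which fixes all columns except $v_i$. Take a unit vector $w$ orthogonal to those columns.

The function $\langle w,v_i\rangle$ is a polynomial in $\xi_i$ of degree $k-1$, affine in each coordinate. Its coefficients of top degree are the entries of $\kappa_iw$. One of them has modulus at least $\kappa_im^{-1/2}$.

If $P$ is affine in each coordinate of a standard Gaussian vector, then $\mathbb P(|P|<\lambda|\partial_lP|)\le\lambda$, by conditioning on the other coordinates. Apply this successively to the $k-1$ variables of the chosen monomial, with $\lambda=1/(10km)$, and take a union bound over $i$. With probability at least $9/10$, each $v_i$ is at distance at least $\lambda^{k-1}\kappa_im^{-1/2}$ from the span of the other columns. The least singular value is at least $m^{-1/2}$ times the smallest of these distances. This proves (a).

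**Case (b).** The rows of $V$ are independent centered Gaussian vectors with a common covariance $\mathcal C$. Each entry is a function of $\overline W$ plus $\kappa_i$ times a coordinate of $\xi_i$. Hence $\mathcal C\succeq ch^4I_m$.

An $n\times m$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt n/4$ proves (b). $\square$

### C.3. Completion of the Proof

Assume $mn\ge4$. Put $s=\lfloor mn/4\rfloor\ge mn/8$, $\theta=2^{-40(1+S/s)}$ and $A=V\otimes I_n$. Then $\tau_{2s}(A)\ge\frac12mn\,\sigma_m(V)^2$.

Suppose that a number $\nu>0$ satisfies

$$
\mathbb P\big(\tau_{2s}(A)\ge\nu\big)\ge\tfrac9{10},\qquad\mathbb E|\Xi|^2\le\frac{\theta\nu}{40}. \tag{12}
$$

We claim that

$$
\mathcal V_{jl}\ge\theta^2\nu/80. \tag{13}
$$

Let $\tau=\tau_s(\Sigma_j^{1/2})$. Let $P_\perp$ be the orthogonal projection that removes the $s$ leading eigenvectors of $\mathcal P\Sigma_j\mathcal P^{\mathsf T}$. It is a function of $(\zeta,\Pi_j)$. Each of the following five events has probability at least $9/10$.

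1. $|\Sigma_j^{1/2}O_l^{\mathsf T}g|^2\ge\theta\tau$. This is Lemma C.1 for $g$ and $\sigma(\zeta)$.
2. $|P_\perp(\widetilde R-\mathcal P\mu_j)|^2\le10\tau$. Under the conditioning of Proposition 3.2, the left side has mean $\tau_s(\mathcal P\Sigma_j^{1/2})\le\tau$, so Markov's inequality applies.
3. $|P_\perp(A\xi+R^0-\mathcal P\mu_j)|^2\ge\theta\,\tau_{2s}(A)$. This is Lemma C.1 for $\xi$ and $\mathcal Y$. Here $\tau_s(P_\perp A)\ge\tau_{2s}(A)$, since $A-P_\perp A$ has rank at most $s$.
4. $\tau_{2s}(A)\ge\nu$, by (12).
5. $|\Xi|^2\le\theta\nu/4$, by (12) and Markov's inequality.

All five hold with probability at least $1/2$. On that event, (10) and items 2–5 give $\sqrt{10\tau}\ge\frac12\sqrt{\theta\nu}$. Item 1 then yields (13).

**Proof of (a).** Take $m=n^{k-1}$. Then $s\ge cd^k$, so $\theta\ge c\,2^{-CS/d^k}$. By Lemma C.2, the first condition in (12) holds with $\nu=d^{-C}h^{k+2}$, and $\mathbb E|\Xi|^2\le d^Ch^{k+3}$.

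Choose $h=\theta d^{-C'}/J$ with $C'$ large. Then $h\le c$, $mh\le1/J$, and the second condition in (12) holds. From (13), $\mathcal V_{jl}\ge\theta^{k+4}d^{-C}J^{-(k+2)}$, as claimed.

**Proof of (b).** Take $k=2$ and $m=\lceil S/d\rceil\le2S/d$. The hypotheses imply $n\ge100$, $m\le n/4$ and $s\ge S/24$. In particular, $\theta$ is bounded below by an absolute constant. By Lemma C.2, the first condition in (12) holds with $\nu=cmd^2h^4$, and $\mathbb E|\Xi|^2\le C\nu\,dmh$.

Choose $h=c'/(Jm)$ with $c'$ small. Then $dmh\le2c'$, so the second condition holds. From (13),

$$
\mathcal V_{jl}\ge c\,d^2m^{-3}J^{-4}\ge c\,d^5S^{-3}J^{-4}. \qquad\square
$$

## D. Proofs of Theorems 2.4 and 2.6(i)

*Proof of Theorem 2.4.* Take the power of two $J\in(N/2,N]$. Since $B\le M$, at least half of the windows satisfy (6). By (5) and Proposition 3.3(a),

$$
\|F-\widehat F\|_2\ge d^{-C}2^{-Cr\vartheta}N^{-(k+1)/2},
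$$

uniformly in $\delta$. After enlarging $C$, inequality (4) gives

$$
\operatorname{err}(\mathcal U_q^+)\ge3\delta\eta-2\delta^{2r+1},\qquad\eta:=d^{-C}2^{-Cr\vartheta}N^{-(k+1)/2}\le4^{-r}.
$$

Choose $\delta=\eta^{1/(2r)}\le1/2$. Then

$$
\operatorname{err}(\mathcal U_q^+)\ge\eta^{1+1/(2r)}\ge d^{-C}\exp\Big(-Cr\vartheta-\frac{C\log N}r\Big)N^{-(k+1)/2}.
$$

The choice $r=\big\lceil\sqrt{(\log N)/\vartheta}\,\big\rceil$ finishes the proof. $\square$

*Proof of Theorem 2.6(i).* Take the power of two $J$ with $NB/(2pM)<J\le NB/(pM)$. Since $B=db\le M$ and $Nb\ge pM$, we have $d/2<J\le N$. The number $S$ in (6) is at least $d$, and $SJ\le CrNdb$.

Suppose that $S\le d^2/200$. Then (5) and Proposition 3.3(b) give

$$
\|F-\widehat F\|_2^2\ge d\cdot\frac J2\cdot c\,d^5S^{-3}J^{-4}\ge\frac{c\,d^3}{(rNb)^3}.
$$

With $\delta=1/2$, inequality (4) becomes

$$
\operatorname{err}(\mathcal U_q^+)\ge\frac{c\,d}{r^{7/2}\sqrt{\log d}\,(Nb)^{3/2}}-4^{-r}.
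$$

Take $r=\lceil C_2\log(Nb)\rceil$, with $C_2$ so large that the last term is at most half of the first. The requirement $S\le d^2/200$ now follows from $pM\le cd^2/\log(Nb)$ for small $c$. Finally, $d\le pM\le Nb$, so $r^{7/2}\sqrt{\log d}\le C\log^4(Nb)$. $\square$

## E. Proofs of Theorem 2.6(ii), Proposition 2.5 and Theorem 2.3

Write $f=-\nabla U$, $L^0=\Delta+f\cdot\nabla$ and $L^l=\sqrt2\,\partial_l$ for $l\in[d]$. Let $X_t^y$ be the solution started at $y$.

We use the usual mean-square argument (Milstein and Tretyakov, 2004). Suppose that a numerical step $Y^y$ of length $h\le1$ has local error $\mathcal E=X_h^y-Y^y$ with

$$
|\mathbb E\mathcal E|\le h\,\varepsilon(y),\qquad\|\mathcal E\|_2\le\sqrt h\,\varepsilon(y). \tag{14}
$$

Gronwall's inequality gives $|X_h^x-X_h^y-(x-y)|\le Ch|x-y|$ pathwise. Expanding the square, we obtain

$$
\mathbb E|X_h^x-Y^y|^2\le(1+Ch)|x-y|^2+Ch\,\varepsilon(y)^2. \tag{15}
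$$

### E.1. Proof of Theorem 2.6(ii)

Take $h\in[2/N,4/N)$ with $1/h$ a power of two. Put $\varrho=\sqrt d+|y|$, and let $u$ be the stage displacement in (2) for a step from $y$. Then

$$
\mathcal E=\int_0^hf(X_t^y)\,\mathrm dt-\tfrac h3f(y)-\tfrac{2h}3f(y+u).
$$

For $t\le h$, both $\|X_t^y-y\|_4$ and $\|u\|_4$ are at most $C\varrho\sqrt h$.

**Strong local error.** The definition of $u$ gives

$$
\int_0^h(X_t^y-y)\,\mathrm dt-\tfrac{2h}3u=\int_0^h\!\!\int_0^t\big(f(X_v^y)-f(y)\big)\,\mathrm dv\,\mathrm dt .
$$

The right side has $L^2$ norm at most $C\varrho h^{5/2}$. Expanding $f$ to first order at $y$, with quadratic remainder, yields $\|\mathcal E\|_2\le C\varrho^2h^2$.

**Weak local error.** Since $q\ge5$, we have $|L^0L^0f(x)|\le C(\sqrt d+|x|)^4$. Two applications of Itô's formula give

$$
\mathbb Ef(X_t^y)=f(y)+tL^0f(y)+O(\varrho^4t^2).
$$

The vector $u$ is Gaussian with mean $\frac34hf(y)$ and covariance $\frac32hI_d$. Expand $f$ to third order and use that centered Gaussian moments of odd order vanish. This gives

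$$
\mathbb Ef(y+u)=f(y)+\tfrac34hL^0f(y)+O(\varrho^4h^2).
$$

Hence $|\mathbb E\mathcal E|\le C\varrho^4h^3$.

**Global error.** We have shown (14) with $\varepsilon(y)=C(\varrho^2h^{3/2}+\varrho^4h^2)$. Let $W^*=\sup_{t\le1}|W_t|$. Summing (2) and applying the discrete Gronwall inequality gives $\max_i|Y_i|\le C(\sqrt d+W^*)$, so $\mathbb E|Y_i|^8\le Cd^4$. Iterating (15) yields the error bound $C(dh^{3/2}+d^2h^2)$.

**Finite precision.** The two noise vectors of a step are accumulated cell by cell in $O(d)$ registers. Use fixed-point registers that saturate at $CdN$ and have resolution $(dN)^{-C}$. There is no overflow on the event $W^*\le dN$. The step map is $(1+Ch)$-Lipschitz in $y$, so on this event rounding changes the output by $O(N^{-2})$.

The complementary event has probability at most $Cd^{-10}N^{-20}$, by Markov's inequality. It also contributes $O(N^{-2})$ to the error. $\square$

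### E.2. Proof of Proposition 2.5

**The scheme.** For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ over $\{0,\dots,d\}$, define its weight as its length plus its number of zeros. Put $f_\alpha=L^{\alpha_1}\cdots L^{\alpha_j}f$. Let $I_\alpha$ be the corresponding iterated Itô integral over one step, with $\mathrm dW^0=\mathrm dt$ and the last letter outermost.

Let $\mathcal A$ contain all words of weight at most $k$, including the empty word. If $k$ is odd, add the all-zero word of weight $k+1$. Then $\mathcal A$ has $O(d^k)$ elements. The step is

$$
Y^y=y+\sqrt2\,W_h+\sum_{\alpha\in\mathcal A}f_\alpha(y)\,I_{\alpha0}.
$$

By the Itô–Taylor formula (Kloeden and Platen, 1992, Theorem 5.5.1), the local error is a sum of iterated integrals of $f_\alpha(X^y)$ along the words $\alpha0$. The sum runs over those $\alpha\notin\mathcal A$ that fall in $\mathcal A$ when their first letter is deleted.

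These $\alpha$ have weight between $k+1$ and $k+3$. The corresponding term has mean zero unless $\alpha$ consists of zeros, in which case its weight is at least $k+2$. Since $q\ge k+4$, we have $|f_\alpha(x)|\le d^C(1+|x|)^{C_3}$ for a constant $C_3\ge1$. Hence (14) holds with

$$
\varepsilon(y)=d^C(1+|y|)^{C_3}h^{(k+2)/2}. \tag{16}
$$

After each step, project onto the cube $[-R,R]^d$, where $R=\lceil h^{-1/C_3}\rceil$.

**Implementation.** Let $K$ be the least power of two with $K\ge N$. Let $1/h\le N$ be a power of two, to be fixed below. The identity

$$
I_\alpha(s,u)=\sum_{\alpha=\alpha'\alpha''}I_{\alpha'}(s,t)\,I_{\alpha''}(t,u)
$$

computes an iterated integral in one sweep over the cells of a step, storing only its $O(1)$ prefixes.

Split $\mathcal A$ into at most $\lceil p/2\rceil$ batches of size $O(1+d^k/p)$. For each batch, sweep forward to compute its integrals, add its terms to a running vector, and return the head unless the batch is the last. Each boundary is crossed at most $p$ times.

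Each component of $f_\alpha(y)$ is a sum of at most $d^C$ products of $O(1)$ partial derivatives of $f$, of order at most $k+1$. Compute these one at a time by finite differences. This takes $O(d)$ further registers and at most $d^{C_4}$ gradient queries per step, for a constant $C_4$.

Let the registers for the integrals saturate at $dN$. The iterated integrals have bounded moments of every order, so the overflow probability is bounded by a constant times any fixed power of $(dN)^{-1}$. The coefficients are at most $(dN)^C$ on the cube. The recursion for the integrals is triangular of bounded depth, so rounding errors grow by at most a factor $(dN)^C$ within a step.

Choose the finite-difference spacing, and then the resolution, as sufficiently high powers of $(dN)^{-1}$. Registers of $C\log(dN)$ bits then change a step by at most $CN^{-k-4}$ in $L^2$. Thus (16) also holds for the implemented step.

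**Global error.** Let $y$ lie in the cube. Considering separately the cases $|x-y|\le1$ and $|x-y|>1$, we obtain from (16)

$$
\varepsilon(y)\le d^C(1+|x|)^{C_3}h^{(k+2)/2}+d^Ch^{k/2}|x-y|.
$$

If $h\le d^{-C'}$ with $C'$ large, the last coefficient is at most one, and that term is absorbed in (15).

Projection does not increase the error when the exact solution lies in the cube. Otherwise it adds at most

$$
4d\,\mathbb E\big[|X_t|^2\mathbf 1_{\{|X_t|>R\}}\big]\le d^Ch^{k+3}
$$

to the mean-square error, by Markov's inequality with a high moment. Iterating (15) bounds the final error by $d^Ch^{(k+2)/2}$.

Take $h\in[d^{C_4}/N,\,2d^{C_4}/N)$. If $h\le d^{-C'}$, the claim follows. Otherwise $N\le d^C$, and the output $0$, whose error is $O(\sqrt d)$, already satisfies the claim. $\square$

### E.3. Proof of Theorem 2.3

Proposition 2.5 with $k=\lfloor a\rfloor$ and $p=1$ attains the order $1+\lfloor a\rfloor/2$.

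Conversely, suppose that order $\gamma$ is attainable on $\mathcal U_q^+$, and put $k=\lfloor a\rfloor+1$. For fixed $d\ge2k$,

$$
\limsup_{N\to\infty}\frac{\vartheta}{\log N}\le w_d:=C_0d^{a-k}.
$$

Letting $N\to\infty$ in Theorem 2.4 gives

$$
\gamma\le\frac{k+1}2+C\big(w_d+\sqrt{w_d}\big).
$$

Since $a<k$, we have $w_d\to0$ as $d\to\infty$. Therefore $\gamma\le(k+1)/2=1+\lfloor a\rfloor/2$. $\square$
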